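# Mining Redundancy-Aware Top-K Patterns Directly from Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Redundancy-aware top-$k$ patterns are usually selected from a precomputed list of frequent patterns, which can be exponentially larger than both the data and the answer. We show that, for itemsets with support as significance and the Jaccard distance, the list is unnecessary. Given $N$ transactions over $m$ items, a deterministic algorithm running in time polynomial in $N$, $m$ and $k$ approximates *Maximal Marginal Significance* (MMS) over all $2^m$ itemsets within a factor $O(\log m)$. With a minimum support $\sigma$, it is within $O(\varepsilon^{-1}\log m)$ of the best $\sigma$-frequent solution and reports patterns of support at least $(1-\varepsilon)\sigma$.

The algorithm rests on a theorem about every monotone submodular function on $m$ items. In the associated information distance, one can compute an $r$-separated family of itemsets that covers all itemsets within radius $O(r\log m)$, in time polynomial in $m$ and the size of the output. With value queries, this logarithm is unconditionally optimal. For explicit databases, assuming that 3SAT has no $2^{n^{1-\Omega(1)}}$-time algorithm, the MMS ratio cannot be improved to $(\log m)^{1-\gamma}$ for any $\gamma>0$. Under the same assumption, enforcing the support threshold exactly rules out even the ratio $2^{(\log m)^{1-\gamma}}$.

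**Keywords:** Direct Mining, Significance, Redundancy, Submodularity

## 1. INTRODUCTION

Users of frequent-pattern mining typically want a few patterns that are significant and different from each other. Xin, Cheng, Yan and Han [16] formalized this as the MMS problem. They gave an $O(\log k)$-approximation for metric distances, whose input is the collection of all frequent patterns. Their paper closes by proposing to mine the top-$k$ patterns directly from the data.

One example shows what is at stake. Suppose that a database records 20 properties, each through 50 noisy copies. Choosing one copy of each property can give $50^{20}$ different closed itemsets, all with nearly the same supporting transactions. A two-phase method enumerates them in order to discard all but one. Algorithms for closed itemsets [15] avoid exact repetition, but they still pay for approximate repetition.

Previous studies on compression and diversity either start from the enumerated collection [1, 16] or prune the search without a polynomial-time guarantee [9, 17]. The difficulty is that being far from the patterns already chosen is neither monotone nor anti-monotone. A pattern may look redundant, as may all its one-item extensions, while some of its supersets are entirely new.

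In this paper, we determine the cost of direct mining almost exactly.

1. **Nets in output-polynomial time.** For every monotone submodular function, we compute an $r$-separated family that covers the pattern space within radius $O(r\log m)$ (Theorem 1 and Corollary 1). The time is polynomial in $m$ and the number of patterns reported.
2. **Direct MMS.** For itemsets with support significance and Jaccard distance, we obtain a polynomial-time $O(\log m)$-approximation. With a support threshold relaxed by a factor $1-\varepsilon$, the ratio is $O(\varepsilon^{-1}\log m)$ (Theorem 2).
3. **Lower bounds.** For general submodular functions given by value queries, the logarithm in item 1 is optimal (Theorem 3). Under the Almost-Exponential Time Hypothesis, the exponent of the logarithm in item 2 is optimal, and the relaxation of the threshold is necessary (Theorem 4).

To our knowledge, these are the first polynomial-time algorithms with a nontrivial guarantee for direct MMS. Our results are theoretical, and we have not optimized the constants or the polynomial running times.

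Section 2 formulates the problem, and Section 3 reduces it to finding a far pattern. Section 4 presents the direct method and Section 5 the lower bounds. Sections 6 and 7 give related work and conclusions. Complete proofs are in the Appendix.

## 2. PROBLEM FORMULATION

We first fix the measures, and then describe the geometry that they induce.

### 2.1 Significance and Redundancy

A database consists of $N\ge1$ transactions, each a subset of a set $I$ of $m\ge2$ items. A *pattern* is any $p\subseteq I$, and $TS(p)$ is the set of transactions containing it. We use the two measures of the prefetching study in [16], support and Jaccard distance:

$$S(p)=|TS(p)|,\qquad D(p,q)=1-\frac{|TS(p)\cap TS(q)|}{|TS(p)\cup TS(q)|}.$$

As in [16], the *redundancy* is $R(p,q)=(1-D(p,q))\min(S(p),S(q))$, taken to be zero if either support is zero. The *relative significance* is $S(p|q)=S(p)-R(p,q)$. A pattern is *$\sigma$-frequent* if $S(p)\ge\sigma$.

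### 2.2 Evaluating k Patterns

The *marginal significance* of a pattern set $P$ is

$$G_{ms}(P)=\sum_{p\in P}S(p)-\max_{T}\sum_{\{p,q\}\in T}R(p,q),$$

where $T$ ranges over the spanning trees of $P$. Equivalently, it is the minimum over rooted spanning trees of

$$S(\mathrm{root})+\sum_{p\ne \mathrm{root}}S(p\,|\,\mathrm{parent}(p)).\tag{1}$$

**Definition 1.** *(Direct MMS) Given a database, an integer $k\ge1$ and a threshold $0\le\sigma\le N$, find at most $k$ $\sigma$-frequent patterns that maximize $G_{ms}$. The optimal value is denoted by $OPT_k(\sigma)$.*

Let $d(p,q)=|TS(p)\,\triangle\,TS(q)|$. We also write $d$ for the Hamming distance between arbitrary sets of transactions, and identify a pattern with its support set when measuring distances. Let $\mathbf 0$ be the empty set of transactions, so that $d(p,\mathbf 0)=S(p)$. Let $W(P)$ be the weight of a minimum spanning tree of $P\cup\{\mathbf 0\}$ under $d$.

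**Lemma 1.** *Every nonempty pattern set satisfies $\frac12W(P)\le G_{ms}(P)\le2W(P)$.*

*Proof.* See Appendix. ∎

We will also use the standard shortcutting bound. If a connected graph of weight $X$ in the Hamming space contains $P\cup\{\mathbf 0\}$, then

$$W(P)\le 2X.\tag{2}$$

### 2.3 The Pattern Space

The function $h(p)=N-S(p)$ counts the transactions that lack some item of $p$. It is monotone and submodular, and these are the only properties that our search needs.

**Definition 2.** *(Information Distance) A polymatroid is a monotone submodular function $h:2^I\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$. Write $h(p|q)=h(p\cup q)-h(q)$, and define*

$$d(p,q)=h(p|q)+h(q|p)=2h(p\cup q)-h(p)-h(q).$$

For $h=N-S$, this is the Hamming distance above. For the joint entropy of a set of attributes, it is the variation of information.

By submodularity, $h(p|q)$ is nondecreasing and subadditive in $p$, and nonincreasing in $q$. It obeys the chain rule $h(p\cup p'|q)=h(p|q)+h(p'|p\cup q)$. Hence $h(p|q)\le h(p|u)+h(u|q)$, so $d$ satisfies the triangle inequality. These properties also give

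$$|h(p)-h(q)|\le d(p,q),\qquad d(p\cup x,\,q\cup x)\le d(p,q).\tag{3}$$

A family of patterns is *$r$-separated* if all its pairwise distances exceed $r$.

## 3. THE GREEDY ALGORITHM

Lemma 1 suggests farthest-first selection [6, 7]. For a family $Z$ of transaction sets with $\mathbf 0\in Z$, let

$$\rho(Z)=\max\{d(p,Z):S(p)\ge\sigma\},$$

where $d(p,Z)$ is the distance from $p$ to the nearest member of $Z$. Call a pattern $q$ *$\beta$-farthest* from $Z$ if $d(q,Z)\ge\rho(Z)/\beta$.

**Algorithm 1: Greedy Selection**

1. Set $P=\emptyset$.
2. Find a pattern $q$ that is $\beta$-farthest from $P\cup\{\mathbf 0\}$.
3. If its distance is zero, return $P$. Otherwise add $q$ to $P$.
4. If $|P|=k$, return $P$. Otherwise go to line 2.

**Lemma 2.** *The output of Algorithm 1 satisfies $OPT_k(\sigma)\le8(1+\beta)\,G_{ms}(P)$.*

*Proof.* See Appendix. ∎

If the frequent patterns are listed, a scan achieves $\beta=1$. The whole difficulty of direct mining lies in executing line 2 without the list.

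## 4. A DIRECT METHOD

Throughout Sections 4.1–4.3, $h$ is an arbitrary polymatroid accessed by value queries. We are given a radius $r>0$, an integer $k\ge2$ and a limit $\tau\in[0,\infty]$ on $h$.

### 4.1 The Computational Model

A natural search starts from $Q=\{\emptyset\}$. It extends a member of $Q$ by one item, and keeps the result if it is farther than $r$ from all of $Q$. This can fail badly.

**Example 1.** *Take $m$ transactions, of which the $i$-th lacks only item $i$. Then $d(p,q)=|p\,\triangle\,q|$. With $r=1$, the search stops at $Q=\{\emptyset\}$, although exponentially many patterns are pairwise $m/4$ apart.*

There are two obstacles. Many individually negligible items may matter together, as in Example 1. Also, each replacement of a pattern by a nearby member of $Q$ causes an error, and these errors may add up over $m$ steps. Section 4.2 removes the first obstacle and Section 4.3 the second.

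We use the parameters

$$t=\lceil8\ln k\rceil,\qquad w=\lceil\log_mk\rceil,\qquad \ell=\lceil t/w\rceil,\qquad J=\lceil16\ln(33m)\rceil.$$

They satisfy $1\le w\le t$, $m^w\le km$, and $\ell\le\min(2t/w,\ 8\ln m+2)$.

We also fix a *code* $\mathcal C$ of $k$ subsets of $\{1,\dots,t\}$ whose pairwise symmetric differences exceed $t/4$. By Hoeffding's inequality, a Hamming ball of radius $t/4$ contains at most $e^{-t/8}2^t\le2^t/k$ subsets. The Gilbert–Varshamov greedy construction therefore finds $\mathcal C$ in time polynomial in $k$.

### 4.2 Absorbing Small Items

Let $\theta_j=(33r/w)(15/16)^j$. For a pattern $u$, the set of *small* items is $E(u)=\{i\in I:h(i|u)\le\theta_0\}$.

The next procedure adds small items in rounds, with decreasing thresholds as in [2]. Within a round, the added items are nearly independent. A long round therefore exposes $k$ distant patterns, while a short round changes $h$ by little.

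**Algorithm 2: Absorb($u$)**

1. Set $v=u$.
2. For $j=0,\dots,J-1$:
   - (a) Set $v_0=v$ and $s=\lceil16r/(t\theta_j)\rceil$.
   - (b) While fewer than $ts$ items have been added in this round and some $i\in E(u)$ has $h(i|v)>\theta_{j+1}$, add $i$ to $v$.
   - (c) If $ts$ items were added, split them into bundles $X_1,\dots,X_t$ of $s$ items each. Return the $k$ patterns $v_0\cup\bigcup_{a\in c}X_a$ for $c\in\mathcal C$.
3. Return nothing.

**Lemma 3.** *Let $\Lambda=(16J+528\ell+1)r$. If Absorb($u$) returns patterns, they are $2r$-separated and each has $h$-value at most $h(u)+\Lambda$. If it returns nothing, then $h(E(u)|u)\le\Lambda$.*

*Proof.* See Appendix. ∎

### 4.3 Growing the Net

To *offer* a pattern $y$ means to insert it into $Q$ provided that $|Q|<k$, $h(y)\le\tau$ and $d(y,Q)>r$.

**Algorithm 3: Net($k,r,\tau$)**

1. Set $Q=\{\emptyset\}$.
2. While $|Q|<k$ and some $q\in Q$ is unprocessed:
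   - (a) For every $x\subseteq I$ with $|x|\le w$, offer $q\cup x$ and every pattern returned by Absorb($q\cup x$).
   - (b) Mark $q$ as processed.
3. Return $Q$.

The reason that errors stay small is the following. Every target $p$ contains a set $b$ of fewer than $t$ items, relative to which all its other items are small. The search comes close to $b$ in $\ell=O(\log m)$ steps. Now consider the member $q$ of $Q$ that is *closest* to $b$. If a few items of $p$ still mattered relative to $q$, adding them would produce a member even closer to $b$. So the rest of $p$ falls under Lemma 3.

**Theorem 1.** *Let $\alpha=\lceil7400\ln m\rceil$. For every polymatroid, Algorithm 3 uses a number of value queries and arithmetic operations polynomial in $k$ and $m$. It returns an $r$-separated family $Q$ of patterns with $h\le\tau$, such that either*

1. *$|Q|=k$, or*
2. *$|Q|<k$, and every pattern $p$ with $h(p)\le\tau-\alpha r$ has $d(p,Q)\le\alpha r$.*

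*Proof.* See Appendix. ∎

In particular, take $\tau=\infty$. Whenever $k$ patterns are $2\alpha r$-separated, the algorithm finds $k$ patterns that are $r$-separated. If we do not limit the size of $Q$, we obtain a compression of the whole pattern space.

**Corollary 1.** *An $r$-separated family $Q$ of patterns with $h\le\tau$, covering every pattern with $h\le\tau-\alpha r$ within radius $\alpha r$, can be computed in time polynomial in $m$ and $|Q|$.*

*For a database, $1\le\sigma\le N$ and $0<\varepsilon<1$, this gives a family of $(1-\varepsilon)\sigma$-frequent patterns within Jaccard distance $\varepsilon$ of every $\sigma$-frequent pattern. Its size is at most that of any Jaccard cover of radius $\varepsilon\sigma/(2\alpha N)$ of the $(1-\varepsilon)\sigma$-frequent patterns.*

*Proof.* See Appendix. ∎

The number of frequent or closed patterns does not enter the running time.

### 4.4 Back to MMS

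**Lemma 4.** *Given a database, a threshold $\sigma$, a rational $\varepsilon\in(0,1]$ and a family $Z\ni\mathbf 0$, one can find in polynomial time a $(1-\varepsilon)\sigma$-frequent pattern that is $(4\alpha/\varepsilon)$-farthest from $Z$.*

*Proof.* See Appendix. ∎

**Theorem 2.** *For every rational $\varepsilon\in(0,1]$, a deterministic algorithm running in time polynomial in $N$, $m$ and $k$ returns a set $P$ of at most $k$ patterns, all $(1-\varepsilon)\sigma$-frequent, with*

$$OPT_k(\sigma)\le8\left(1+\frac{4\alpha}{\varepsilon}\right)G_{ms}(P).$$

*For $\sigma=0$ and $\varepsilon=1$, this is an $O(\log m)$-approximation over all itemsets.*

*Proof.* Use Lemma 4 in line 2 of Algorithm 1, and apply Lemma 2. ∎

The order of selection does not depend on $k$, so a single ranking has this guarantee for all of its prefixes. If Algorithm 1 stops early, every $\sigma$-frequent pattern is at distance zero from $P\cup\{\mathbf 0\}$. Padding $P$ with such patterns leaves $W(P)$ unchanged and preserves the guarantee.

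## 5. LOWER BOUNDS

Both logarithmic bounds below use the same construction. We build layers that react to patterns of geometrically increasing size. Ordinary patterns then lie near a single path, whereas hidden patterns differ from each other in every layer.

### 5.1 Value Queries

**Theorem 3.** *Let $m$ be large, $L=\lfloor\frac13\log_2m\rfloor$ and $k=L+1$. Consider any randomized algorithm that makes at most $e^{\sqrt m/8}$ value queries and outputs $k$ patterns. There is a polymatroid with $k$ patterns at pairwise distance $L$, on which two of the output patterns are within distance 3 with probability $1-o(1)$.*

*Proof.* See Appendix. ∎

Thus $\alpha=\Theta(\log m)$ is optimal in Theorem 1, with no complexity assumption.

### 5.2 Explicit Databases

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\gamma>0$, no algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\gamma}})$. We use two of its consequences, which are Lemma 4 and Theorem 1 in the revised version of Manurangsi [12].

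- **(M1)** The same statement holds when $n$ counts clauses.
- **(M2)** For every $\gamma\in(0,1)$, no polynomial-time algorithm, given an $n$-vertex graph and $K\le n$, distinguishes these two cases: the graph has a $K$-clique; or every $K$-vertex subgraph has density at most $2^{-(\log_2n)^{1-\gamma}}$.

Here density means the fraction of vertex pairs that are edges.

**Theorem 4.** *Assume Almost-ETH, and fix $\gamma\in(0,1)$. No deterministic algorithm running in time polynomial in $N$, $m$ and $k$ approximates Direct MMS*

*(a) within a factor $O((\log m)^{1-\gamma})$, even for $\sigma=0$; or*

*(b) within a factor $O(2^{(\log m)^{1-\gamma}})$, if all reported patterns must be $\sigma$-frequent.*

*Proof.* See Appendix. ∎

The gap in the proof of (a) is $\Omega(k)$. Under the hypothesis, the $O(\log k)$ guarantee of [16] therefore cannot be retained once the list of patterns is removed.

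## 6. RELATED WORK

The MMS objective, its rooted form (1) and the question of direct mining come from [16]. That work allows any significance measure, because each pattern arrives with its score. A direct method needs some restriction. For example, when significance is support times length, the case $k=1$ is the NP-hard maximum edge biclique problem [13].

Closed itemsets can be enumerated in output-polynomial time [15], and Corollary 1 is the counterpart of that result for approximate equality of support sets. Xin, Han, Yan and Cheng [17] compress frequent patterns under the Jaccard distance. Their algorithm with a guarantee works on the enumerated collection, and their faster algorithm gives up the bound. They also require a representative to contain the patterns that it covers, which we do not. Hien et al. [9] mine Jaccard-diverse closed patterns by constraint programming.

Two condensed representations are close to our proof. The set $b$ in Section 4.3 is a variant of the free sets of Boulicaut, Bykowski and Rigotti [4]. Repeatedly adding items that barely change the support underlies the strongly closed sets of Boley, Horváth and Wrobel [3]. Lemma 3 shows that this process either moves only a logarithmic multiple of $r$, or yields many distant patterns.

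Diversity maximization on explicit point sets is well studied [7, 11]. Lemma 2 adapts the analysis of Halldórsson, Iwano, Katoh and Tokuyama [7]. General frameworks for implicit solution spaces [8, 10] assume oracles for optimization or extension over the space. For support sets, optimizing signed transaction weights is the maximum agreement problem for conjunctions, which is NP-hard [5]. Our method uses only support counts. The hidden-partition argument in Theorem 3 is a standard technique for submodular functions; see [14].

## 7. CONCLUSIONS

Redundancy-aware top-$k$ itemsets, with support significance and Jaccard distance, can be mined directly in polynomial time. The price is a logarithmic factor and a slight relaxation of the support threshold. Under Almost-ETH, the relaxation is necessary and the factor is nearly optimal. The underlying net construction works for every polymatroid, and at that generality its logarithm is optimal.

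It remains open whether $o(\log m)$ is achievable for explicit databases, and whether a constant ratio can be excluded assuming only $P\ne NP$. Sequential and graph patterns need further ideas, because their support sets are not closed under intersection.

## 8. APPENDIX

### Proof of Lemma 1

Let $a=S(p)$, $b=S(q)$ and $x=d(p,q)$. We first show that

$$\tfrac12\min(a,x)\le S(p|q)\le\min(a,2x).\tag{4}$$

This is immediate if $a=0$. Otherwise let $U=|TS(p)\cup TS(q)|$, so that $D(p,q)=x/U$ and $\max(a,b)\le U\le a+x$. Then

$$S(p|q)\ge aD(p,q)\ge\frac{ax}{a+x}\ge\tfrac12\min(a,x).$$

Also $S(p|q)\le a$, and $S(p|q)=(a-\min(a,b))+(x/U)\min(a,b)\le2x$. This proves (4).

Take a rooted tree attaining (1). Join its root to $\mathbf 0$, and join every other pattern to the nearer of its parent and $\mathbf 0$. By (4), this spanning tree has weight at most $2G_{ms}(P)$.

Conversely, root a minimum spanning tree of $P\cup\{\mathbf 0\}$ at $\mathbf 0$. Make one child of $\mathbf 0$ the new root, and attach the other children of $\mathbf 0$ to it. Each former child $p$ of $\mathbf 0$ contributes at most $S(p)=d(p,\mathbf 0)$ to (1). Every other pattern contributes at most twice the length of its parent edge. Hence $G_{ms}(P)\le2W(P)$. ∎

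### Proof of Lemma 2

Let $\rho=\rho(P\cup\{\mathbf 0\})$ at termination. If the algorithm stops early, then $\rho=0$. Otherwise, since $\rho(Z)$ never increases as $Z$ grows, the $k+1$ members of $P\cup\{\mathbf 0\}$ are pairwise at least $\rho/\beta$ apart. In both cases, $k\rho\le\beta W(P)$.

Let $O$ be an optimal solution. Attach each member of $O$ to a minimum spanning tree of $P\cup\{\mathbf 0\}$ by an edge of length at most $\rho$. By (2),

$$W(O)\le2(W(P)+k\rho)\le2(1+\beta)W(P).$$

Applying Lemma 1 to both $O$ and $P$ completes the proof. ∎

### Proof of Lemma 3

At the start of round $j$, every $i\in E(u)$ has $h(i|v)\le\theta_j$. This holds for $j=0$ by definition. It is preserved because a round that does not return ends only when no marginal value exceeds $\theta_{j+1}$.

Round $j$ thus increases $h(v)$ by at most $ts\theta_j\le16r+t\theta_j$. Since $t\sum_j\theta_j\le16t\theta_0\le528\ell r$, at all times

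$$h(v|u)\le(16J+528\ell)r=\Lambda-r.\tag{5}$$

Suppose that nothing is returned. Then every $i\in E(u)$ finally has $h(i|v)\le\theta_J\le33re^{-J/16}\le r/m$. Therefore

$$h(E(u)|u)\le h(v|u)+h(E(u)|v)\le\Lambda.$$

Now suppose that round $j$ returns. The returned patterns are subsets of $v$, so (5) bounds their $h$-values. For $c\subseteq\{1,\dots,t\}$, let $f(c)=h(\bigcup_{a\in c}X_a\,|\,v_0)$. We claim that

$$\tfrac{15}{16}s\theta_j|c|\le f(c)\le s\theta_j|c|.$$

The upper bound is subadditivity. For the lower bound, expand $f(c)$ by the chain rule, in the order in which the items were added. Each item is then conditioned on a subset of the pattern to which it was added, so it contributes more than $\theta_{j+1}$.

For distinct $c,c'\in\mathcal C$, the distance between the two returned patterns is

$$2f(c\cup c')-f(c)-f(c')\ \ge\ s\theta_j\left(|c\,\triangle\,c'|-\tfrac18|c\cup c'|\right)\ >\ \frac{s\theta_jt}{8}\ \ge\ 2r.\qquad∎$$

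### Proof of Theorem 1

At most $k$ patterns are processed, and each has at most $2m^w\le2km$ extensions. Each call to Absorb adds at most $m$ items over at most $J$ rounds, and returns at most $k$ patterns. The running time is therefore polynomial. The offering rule keeps $Q$ $r$-separated and ensures $h\le\tau$.

Suppose that the algorithm ends with $|Q|<k$. Then all members of $Q$ were processed, and we have the following property.

> (∗) Every offered pattern with $h\le\tau$ is within distance $r$ of $Q$.

Since $J\le16\ln m+57$, $\ell\le8\ln m+2$ and $m\ge2$,

$$\ell r+33r+\Lambda\le(4488\ln m+2004)r\le\alpha r.\tag{6}$$

Fix a pattern $p$ with $h(p)\le\tau-\alpha r$.

**Step 1: every $y\subseteq p$ with $|y|\le t$ has $d(y,Q)\le\ell r$.**

Choose a chain $\emptyset=y_0\subseteq\dots\subseteq y_\ell=y$ that grows by at most $w$ items per step. We construct $q_j\in Q$ with $d(q_j,y_j)\le jr$, starting from $q_0=\emptyset$.

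The pattern $q_j\cup(y_{j+1}\setminus y_j)$ was offered. By (3), it is within $jr$ of $y_{j+1}$, and its $h$-value is at most $h(p)+jr\le\tau$. Property (∗) gives a member $q_{j+1}$ of $Q$ within $r$ of it.

**Step 2: $p$ has a small core.**

Let $\delta=16r/w$, and choose $b\subseteq p$ to maximize $h(b)-\delta|b|$. Comparing $b$ with the sets that differ from it in one item gives

$$h(i|b)\le\delta\quad(i\in p),\qquad h(i\,|\,b\setminus\{i\})\ge\delta\quad(i\in b).\tag{7}$$

The second inequality and the chain rule imply $d(y,y')\ge\delta|y\,\triangle\,y'|$ for all $y,y'\subseteq b$.

If $|b|\ge t$, identify $t$ items of $b$ with $\{1,\dots,t\}$. The code $\mathcal C$ then gives $k$ subsets of $b$, each of size at most $t$, whose pairwise distances exceed $\delta t/4=4rt/w\ge2\ell r$. By Step 1, each is within $\ell r$ of a member of $Q$. These members are distinct, which contradicts $|Q|<k$. Hence $|b|<t$.

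**Step 3: the member closest to the core.**

Let $q\in Q$ minimize $d(q,b)$. Steps 1 and 2 give $d(q,b)\le\ell r$. Since $b\subseteq p$,

$$h(q|p)\le h(q|b)\le\ell r,\qquad\text{and so}\qquad h(q\cup p)\le h(p)+\ell r.\tag{8}$$

Take any $x\subseteq p$ with $|x|\le w$. The pattern $q\cup x$ was offered, and $h(q\cup x)\le\tau$ by (8). By (∗), some member of $Q$ is within $r$ of it. The choice of $q$ therefore implies

$$d(q,b)\le d(q\cup x,b)+r.$$

On the other hand, expanding the definition of $d$ gives the identity

$$d(q\cup x,b)=d(q,b)+2h(x\,|\,q\cup b)-h(x|q).$$

By (7), $h(x\,|\,q\cup b)\le h(x|b)\le w\delta=16r$. Combining these facts,

$$h(x|q)\le33r\qquad\text{for all }x\subseteq p\text{ with }|x|\le w.\tag{9}$$

**Step 4: the rest of $p$ is absorbed.**

If $|p|\le w$, let $x=p$. Otherwise, form $x$ by choosing $w$ items of $p$ one at a time, each with the largest marginal value given $q$ and the earlier choices. These marginal values are nonincreasing, and by (9) they sum to at most $33r$. So the last is at most $33r/w$, and no remaining item of $p$ has a larger one. In both cases, $u=q\cup x$ satisfies $p\subseteq E(u)$.

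The algorithm called Absorb($u$). Suppose that this call returned $k$ patterns. By Lemma 3, (6) and (8), they all have $h\le\tau$. By (∗), each is within $r$ of $Q$. They are $2r$-separated, so $|Q|\ge k$, a contradiction.

The call therefore returned nothing, and Lemma 3 gives $h(p|u)\le\Lambda$. Finally,

$$d(p,q)=h(q|p)+h(x|q)+h(p|u)\le\ell r+33r+\Lambda\le\alpha r.\qquad∎$$

### Proof of Corollary 1

The proof of Theorem 1 remains valid if Algorithm 3 starts from any $r$-separated family of fewer than $k$ patterns with $h\le\tau$ that contains $\emptyset$. Run it with $k=2,4,8,\dots$, each time starting from the previous output with all members unprocessed. Stop when $|Q|<k$. The last value of $k$ is at most $2|Q|$, which proves the first claim.

For a database, take $r=\varepsilon\sigma/\alpha$ and $\tau=N-(1-\varepsilon)\sigma$. Every $\sigma$-frequent pattern $p$ has some $q\in Q$ with $d(p,q)\le\varepsilon\sigma$, and hence $D(p,q)\le\varepsilon$. Distinct members of $Q$ have Jaccard distance greater than $r/N$. Since $D$ satisfies the triangle inequality, a ball of radius $r/(2N)$ contains at most one of them. ∎

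### Proof of Lemma 4

Let $\rho=\rho(Z)$, which is an integer between $0$ and $N$. For each guess $\rho'\in\{1,\dots,N\}$, run Algorithm 3 with

$$k=|Z|+1,\qquad r=\frac{\varepsilon\rho'}{2\alpha},\qquad\tau=N-(1-\varepsilon)\sigma.$$

Among all patterns found, return one farthest from $Z$. It is $(1-\varepsilon)\sigma$-frequent. If $\rho=0$, there is nothing more to prove. Otherwise consider the run with $\rho'=\rho$.

If $|Q|=|Z|+1$, then some member of $Q$ is farther than $r/2=\varepsilon\rho/(4\alpha)$ from $Z$. This is because each member of $Z$ is within $r/2$ of at most one member of $Q$.

Otherwise, let $p$ be a $\sigma$-frequent pattern with $d(p,Z)=\rho$. Since $\mathbf 0\in Z$, we have $S(p)\ge\rho$. Thus

$$S(p)-\alpha r\ge(1-\varepsilon/2)S(p)\ge(1-\varepsilon)\sigma,$$

that is, $h(p)\le\tau-\alpha r$. By Theorem 1, some $q\in Q$ is within $\alpha r\le\rho/2$ of $p$. Then $d(q,Z)\ge\rho/2$. ∎

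### Proof of Theorem 3

Let $a_j=2^j\lceil\sqrt m\rceil$. Assign the items independently and uniformly to classes $B_1,\dots,B_k$. Define two polymatroids:

$$h_0(p)=\sum_{j=1}^L\frac{\min(a_j,|p|)}{a_j},\qquad h_1(p)=\sum_{j=1}^L\frac1{a_j}\min\Big(a_j,\ \sum_{c=1}^k\min\big(|p\cap B_c|,\tfrac{a_j}2\big)\Big).$$

*Under $h_1$, the classes are far apart.* Since $a_L\le2m^{5/6}$, with probability $1-o(1)$ every class has at least $a_L/2$ items. Then $h_1(B_c)=L/2$ and $h_1(B_c\cup B_{c'})=L$ for $c\ne c'$. The pairwise distances equal $L$.

*Under $h_0$, no $k$ patterns are far apart.* Write $h_0(p)=f(|p|)$. Because $a_j=2a_{j-1}$, the difference $f(2x)-f(x)$ telescopes to a value of at most 1. For $|p|\le|q|$, the distance under $h_0$ is therefore at most

$$2f(2|q|)-f(|p|)-f(|q|)\le2+h_0(q)-h_0(p).$$

Among $L+1$ values in $[0,L]$, two differ by at most 1. So any $k$ patterns include two within distance 3.

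*The functions are hard to distinguish.* Fix $p$ and $j$, and fix a subset $p'\subseteq p$ of size $\min(|p|,a_j)$. The $j$-th terms of $h_0(p)$ and $h_1(p)$ agree unless some class contains more than $a_j/2$ items of $p'$. For $k\ge4$, Hoeffding's inequality bounds the probability of this event by $ke^{-a_j/8}\le ke^{-\sqrt m/4}$.

Fix the random choices of the algorithm and run it on $h_0$. Consider its queries, its output patterns and their pairwise unions. These sets do not depend on the classes. By a union bound, $h_0$ and $h_1$ agree on all of them with probability $1-o(1)$. In that event, the run on $h_1$ is identical and outputs two patterns within distance 3. Averaging gives a fixed partition with the required properties. ∎

### Proof of Theorem 4(a)

Take an instance $(G,K)$ of (M2) with parameter $\gamma/2$, and let $\eta=2^{-(\log_2n)^{1-\gamma/2}}$. We may assume $\eta\ge1/K^2$. Otherwise the graph has no edges in the sparse case, and the two cases are easy to distinguish.

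Let $L=\lfloor\frac12\log_2(1/\eta)\rfloor$, so that $2^L\le\eta^{-1/2}\le K$. Let $\kappa$ be a power of two with $4K\le\kappa<8K$. Let $G'$ consist of $L$ disjoint copies of $G$, and set $k=L$.

**The database.** The items are the edges of $G'$. The transactions form $L$ layers of equal size $M$, so $N=LM$. A uniformly random transaction of layer $j$ is described by two independent experiments:

- Each vertex is *marked* with probability $1/\kappa$, pairwise independently.
- Each edge is *active* with probability $\pi_j=2^j/\kappa$, pairwise independently.

The transaction lacks an edge exactly when that edge is active and has a marked endpoint.

To make this explicit, label the vertices and the edges by elements of a field whose size $F$ is a power of two, at least $\kappa$, and polynomial in $n$. Each experiment tests whether a random affine function of the label falls in a fixed subset of the field. Listing all pairs of affine functions gives $M=F^4$.

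**The clique case.** Take a $K$-clique in each copy, and use its edge set as a pattern. A transaction contains this pattern whenever no vertex of the clique is marked. So its support is at least $3N/4$.

Consider two of the cliques, $C$ and $C'$. A given $v\in C$ is the only marked vertex of $C\cup C'$ with probability at least $1/\kappa-2K/\kappa^2\ge1/(2\kappa)$. These events are disjoint, so their total probability is at least $K/(2\kappa)\ge1/16$.

The number of active clique edges at $v$ has mean $\lambda=(K-1)\pi_j\ge1/8$. By the second moment method, it is positive with probability at least $\lambda/(1+\lambda)\ge1/9$.

Hence, in each layer, at least a $1/144$ fraction of the transactions contain the pattern of $C'$ but not that of $C$. By symmetry, the $L$ patterns are pairwise at least $N/72$ apart. Lemma 1 gives

$$OPT_k(0)\ge LN/144.$$

**The sparse case.** Consider $y$ vertices in one copy of $G$. If $y\le K$, they span at most $\min(y^2,\eta K^2)/2\le y\sqrt\eta K/2$ edges. If $y\ge K$, averaging over $K$-subsets shows that they span at most $\eta y^2/2$ edges. Summing over the copies, any $y$ vertices of $G'$ span at most

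$$\tfrac y2\left(\sqrt\eta\,K+\eta y\right)\tag{10}$$

edges.

Let $H$ be any nonempty pattern. Choose $H'\subseteq H$ of size $\min(|H|,\kappa^2)$, and let $\Delta=\kappa/2^L$, which is an integer. Any $y$ vertices span at most $\Delta y$ edges of $H'$. For $y\ge\kappa2^L$, this follows from $|H'|\le\kappa^2$. For smaller $y$, it follows from (10) and $\sqrt\eta\le2^{-L}$. By Hall's theorem, each edge of $H'$ can be assigned to one endpoint, its *owner*, so that no vertex owns more than $\Delta$ edges.

In layer $j$, let $Y$ count the active edges of $H'$ whose owner is marked. Its mean is $\mu_j=|H'|2^j/\kappa^2$. Edges with different owners give uncorrelated terms. Ordered pairs of distinct edges with the same owner contribute at most $|H'|\Delta\pi_j^2/\kappa\le\mu_j$ to the variance. Thus $\mathrm{Var}(Y)\le2\mu_j$.

This gives two bounds.

- If $\mu_j\ge1$, Chebyshev's inequality shows that at most a $2/\mu_j$ fraction of layer $j$ contains $H$.
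- If $\mu_j<1$, then $H'=H$. A union bound shows that at most a $2\mu_j$ fraction of layer $j$ fails to contain $H$.

Let $U_a$ be the union of the first $a$ layers, and let $a$ be the number of layers with $\mu_j<1$. Since $\mu_j$ doubles with $j$,

$$d(H,U_a)\le M\Big(\sum_{\mu_j<1}2\mu_j+\sum_{\mu_j\ge1}\frac2{\mu_j}\Big)\le8M.$$

The empty pattern has support set $U_L$. So every pattern is within $8M$ of a vertex of the path $\mathbf 0=U_0,U_1,\dots,U_L$, whose length is $N$. By (2) and Lemma 1,

$$OPT_k(0)\le4(N+8LM)=36N.$$

**The gap.** The two cases differ by a factor $L/5184=\Omega((\log n)^{1-\gamma/2})$, while $m\le n^3$. The value $G_{ms}$ of a reported solution is computable in polynomial time. An $O((\log m)^{1-\gamma})$-approximation would therefore distinguish the cases for large $n$, contradicting (M2). ∎

### Proof of Theorem 4(b)

Take a 3SAT formula with a large number $n$ of clauses, and divide the clauses evenly into $g=\lceil n^{\gamma/2}\rceil$ parts. Form a graph whose vertices are the satisfying assignments to the variables of each part. Join two vertices if they come from different parts and are consistent. This graph has $\nu=2^{O(n^{1-\gamma/2})}$ vertices, and it has a $g$-clique exactly when the formula is satisfiable. We may assume $\nu\ge1$.

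Set

$$\Gamma=2^{\lceil n^{1-\gamma}\rceil},\qquad k=\binom\Gamma g,\qquad m=\Gamma\nu,\qquad B=\Gamma m^2.$$

For large $n$, we have $3\le g\le\Gamma/4$, and hence $k\ge\Gamma^2$.

**The database.** The items are pairs $(i,v)$, where $i\in\{1,\dots,\Gamma\}$ is a *group* and $v$ is a vertex. There are two kinds of transactions.

- For each group $i$, a block $A_i$ of $B$ transactions lacks exactly the items of that group.
- For each unordered pair of items in different groups whose vertices are adjacent, one *noise* transaction lacks exactly those two items. Further noise transactions, each lacking a single item, are added until every item is absent from exactly $m$ noise transactions.

There are at most $m^2$ noise transactions, so $N\le2\Gamma B$. Set

$$\sigma=N-g(B+m)+\binom g2.$$

Since $B>gm$, a pattern meeting more than $g$ groups is infrequent. Now take $g$ items from distinct groups. The number of transactions lacking at least one of them is $g(B+m)$ minus the number of adjacent pairs among their vertices. So this pattern is frequent exactly when the vertices form a $g$-clique.

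**The satisfiable case.** Every choice of $g$ groups gives a frequent pattern. These $k$ patterns are at least $B$ from each other and from $\mathbf 0$. Lemma 1 gives $OPT_k(\sigma)\ge kB/2$.

**The unsatisfiable case.** Every frequent pattern meets a set $X$ of fewer than $g$ groups. Its support set is within $m^2=B/\Gamma$ of the set $U_X$ of all transactions outside $\bigcup_{i\in X}A_i$. The number of such sets $X$ is

$$\sum_{s<g}\binom\Gamma s\le k\sum_{j\ge1}\Big(\frac g{\Gamma-g}\Big)^j\le\frac{2gk}\Gamma.$$

For nonempty $X$, join $U_X$ by an edge of length $B$ to the set obtained by deleting the largest element of $X$. Join $U_\emptyset$ to $\mathbf 0$ by an edge of length $N\le2kB/\Gamma$. Attaching any $k$ frequent patterns gives a connected graph of weight at most

$$(2g+3)kB/\Gamma\le3gkB/\Gamma.$$

By (2) and Lemma 1, $OPT_k(\sigma)\le12gkB/\Gamma$.

**The gap.** The two cases differ by a factor $\Gamma/(24g)=2^{\Omega(n^{1-\gamma})}$. The numbers $N$, $m$ and $k$ are all $2^{O(n^{1-\gamma/2})}$, so $(\log m)^{1-\gamma}=o(n^{1-\gamma})$. The supposed algorithm would therefore decide the formula in time $2^{O(n^{1-\gamma/2})}$, contradicting (M1). ∎
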